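\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\TCP}{TCP}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sa}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On the number of solutions of tensor complementarity problems with a continuous solution map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tensor complementarity problems with a continuous solution map}
\institute{}
\maketitle

\begin{abstract}
We ask how many solutions a tensor complementarity problem of order $m$ and dimension $n$ can have when the solution map of its tensor is continuous at every vector. For matrices the answer is one. We prove that, for all $m,n\geq 2$, the maximum lies between $(m/32)^{n-1}$ and $m^{n-1}$, and that it equals $\lceil m/2\rceil$ when $n=2$. For every $m\geq3$ and $n\geq 2$, continuity does not imply global uniqueness, although it does for symmetric tensors and for copositive tensors. The lower bound comes from a family of open homogeneous polynomial maps built from Jacobi polynomials.
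\keywords{Tensor complementarity problem \and Solution map \and Lower semicontinuity \and GUS-property \and R$_0$--tensor \and Open polynomial map}
\end{abstract}

\section{Introduction}

Since the work of Song and Qi \cite{SongQi}, much of the theory of linear complementarity problems \cite{CPS} has been examined for tensors. Global uniqueness and solvability (the GUS-property) was studied by Bai, Huang and Wang \cite{BHW}. Gowda \cite{Gowda17} defined the degree of an R$_0$--tensor and used it to prove existence theorems. Hieu \cite{Hieu} investigated the continuity of the solution map, and related results for polynomial data appear in \cite{HieuVI,PhamNguyen}.

Two results of \cite{Hieu} are our starting point. The first says that the GUS-property makes the solution map continuous with respect to the vector \cite[Theorem 5.2]{Hieu}. The second says that the solution set is finite at a point of lower semicontinuity \cite[Theorem 4.1]{Hieu}; its proof gives at most $d_0(2d_0-1)^{5n}$ solutions, where $d_0=\max\{2,m-1\}$, $m$ is the order and $n$ is the dimension. For matrices, continuity at every vector forces the P-property, so the first result has a converse and the bound in the second drops to one (see \cite{DR,Gowda92,MPS,Robinson} for results of this type). One may hope for a similar improvement for tensors. We are not aware of an earlier example or bound that decides this.

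We show that the bound cannot drop below $(m/32)^{n-1}$. Let $M(m,n)$ be the largest number of solutions of a problem whose tensor has a continuous solution map at every vector, under perturbations of both the tensor and the vector. Our main result is that
\begin{equation}\label{intro}
\Big(\frac{m}{32}\Big)^{n-1}\leq M(m,n)<m^{n-1}\qquad\text{for all } m,n\geq2 .
\end{equation}
Thus $M(m,n)^{1/(n-1)}$ has the order of $m$, uniformly in $n$. We also prove that $M(m,2)=\lceil m/2\rceil$ and that $M(m,n)$ grows exponentially with $n$ for every $m\geq3$. On the positive side, continuity is equivalent to the GUS-property for symmetric tensors and for copositive tensors.

The main step is to construct open homogeneous polynomial maps of $\R^n$ of algebraic degree at most $e$ and Brouwer degree at least $(e/16)^{n-1}$. Homogeneous complex polynomial maps are open when their fibres are finite, but they give only $e^{n/2}$. Without openness, the extremal Brouwer degrees were found by Khovanskii \cite{Khovanskii}. Polynomial maps of spheres in a given homotopy class are constructed in \cite{Turiel,Wood}, in the latter by means of joins. Our problem is different because the Jacobian must be nonnegative at every point. Three ideas are borrowed. The relation between openness and the sign of the Jacobian is classical \cite{Cernavskii,GR,TY,Vaisala}. Maps that send adjacent cells onto reflected copies of one region are familiar from Zorich's example \cite{Zorich}. Products of Jacobi polynomials along a binary tree occur in Vilenkin's polyspherical harmonics \cite{Vilenkin}.

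Section 2 collects notation and tools. Section 3 characterizes continuity, proves the upper bound and settles the case $n=2$. The open maps are constructed in Section 4. Section 5 turns them into tensors and completes the proof of \eqref{intro}.

\section{Preliminaries}
This section fixes the notation and states the known results that are used later.

\subsection{Tensor complementarity problems}
Let $m,n\geq2$, $d=m-1$ and $[n]=\{1,\dots,n\}$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A real tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$ defines the map
$$F(x)=\A x^{m-1},\qquad F_i(x)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Every homogeneous polynomial map $\R^n\to\R^n$ of degree $d$ arises in this way. For $a\in\R^n$, the solution set of the problem $\TCP(\A,a)$ is
$$\Sol(\A,a)=\{x\in\R^n:\ x\geq0,\ F(x)+a\geq0,\ \langle x,F(x)+a\rangle=0\}.$$
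We write $\Sol_{\A}(a)=\Sol(\A,a)$ when $\A$ is fixed. The tensor is R$_0$ if the cone $\Sol(\A,0)$ equals $\{0\}$. It has the \emph{GUS-property} if $|\Sol(\A,a)|=1$ for all $a$, and it is \emph{copositive} if $\langle x,F(x)\rangle\geq0$ for all $x\geq0$.

A set-valued map $\Psi$ is \emph{upper semicontinuous} at $v$ if every open set containing $\Psi(v)$ contains $\Psi(v')$ for all $v'$ near $v$. It is \emph{lower semicontinuous} at $v$ if, whenever $x\in\Psi(v)$ and $v^k\to v$, there are $x^k\in\Psi(v^k)$, for large $k$, with $x^k\to x$.

\begin{definition}
The tensor $\A$ has the \emph{CS-property} (continuous solutions) if the map $\Sol$ is upper and lower semicontinuous at $(\A,a)$ for every $a\in\R^n$. We denote by $M(m,n)$ the supremum of $|\Sol(\A,a)|$ over all $a\in\R^n$ and all tensors $\A$ of order $m$ and dimension $n$ with the CS-property.
\end{definition}

\begin{remark}\label{R0}
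If $\A$ is R$_0$, then $\Sol_{\A}$ maps bounded sets to bounded sets \cite[Theorem 3.1]{Hieu}, and $\Sol$ is upper semicontinuous at $(\A,a)$ whenever $\Sol(\A,a)\neq\emptyset$ \cite[Proposition 5.1]{Hieu}.
\end{remark}

For $I\subset[n]$, put $\R^I_+=\{x\geq0: x_i=0\ \text{for } i\notin I\}$ and
$$J_I(x)=\det\Big(\frac{\partial F_i}{\partial x_j}(x)\Big)_{i,j\in I},\qquad J_\emptyset=1 .$$
Let $z^+=\max\{z,0\}$. The \emph{normal map} \cite{Robinson} of $\A$ is
$$\Phi(z)=F(z^+)+z-z^+ .$$
The map $z\mapsto z^+$ is a bijection from $\Phi^{-1}(-a)$ onto $\Sol(\A,a)$, with inverse $x\mapsto x-F(x)-a$. On the open orthant where $z_i>0$ for $i\in I$ and $z_i<0$ for $i\notin I$, the map $\Phi$ is polynomial and its Jacobian is $J_I(z^+)$.

\begin{remark}\label{generic}
Let $\Sigma$ consist of the coordinate hyperplanes and of the critical points of $\Phi$ in the open orthants. By Sard's theorem, the semi-algebraic set $\Phi(\Sigma)$ has measure zero, and hence so does its closure. Therefore
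$$\Sa_{\A}=\{a\in\R^n: -a\notin\overline{\Phi(\Sigma)}\}$$
is open, dense and semi-algebraic. If $a\in\Sa_{\A}$, every solution $x$ with support $I$ satisfies $J_I(x)\neq0$.
\end{remark}

\subsection{Degree theory and open maps}
We use the standard properties of the Brouwer degree \cite[Section 2.1]{FP}. The \emph{index} of a continuous map at a point isolated in its fibre is its degree on a small ball about that point. At a nondegenerate point it is the sign of the Jacobian. The degree of a proper map $\R^n\to\R^n$ is the sum of the indices over any finite fibre.

B\'ezout's inequality says that $r$ equations of degree at most $d$ have at most $d^r$ isolated solutions in $\mathbb C^r$ or in complex projective $r$-space \cite[Example 12.3.1]{Fulton}. By the constant rank theorem, a polynomial map $\R^n\to\R^n$ with finite fibres on some nonempty open set has a Jacobian that is not identically zero.

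\begin{remark}\label{CV}
Let $\Psi:\R^n\to\R^n$ be continuous and open, with discrete fibres. By the \v{C}ernavskii--V\"ais\"al\"a theorem \cite{Cernavskii,Vaisala}, the set where $\Psi$ is not a local homeomorphism has topological dimension at most $n-2$. Its complement is therefore connected, and the index of $\Psi$ is constant on that complement.
\end{remark}

\begin{remark}\label{Euler}
On an open cone in $\R^r$, let $G$ be a smooth $\R^r$-valued map, positively homogeneous of degree $e>0$. Let $\varphi$ be a smooth positive function, positively homogeneous of degree $j\geq0$. Euler's identity gives $D(\varphi G)=DG\,(\varphi\,\Id+e^{-1}x\nabla\varphi^T)$. Hence
$$\det D(\varphi G)=(1+j/e)\,\varphi^r\det DG .$$
\end{remark}

\section{Continuity of the solution map}
We first reduce the CS-property to a sign condition on the faces of $\R^n_+$. Then we bound $M(m,n)$ from above and show that the bound is exact for $n=2$.

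\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{char}
For a tensor $\A$, the following are equivalent:
\begin{description}
\item[\rm (a)] $\A$ has the CS-property;
\item[\rm (b)] $\Sol_{\A}$ is lower semicontinuous on $\R^n$;
\item[\rm (c)] $\Sol(\A,a)$ is finite for all $a$, and $J_I\geq0$ on $\R^I_+$ for all $I\subset[n]$.
\end{description}
If they hold, then $\A$ is R$_0$, the map $\Phi$ is proper, and its degree $\deg\A$ satisfies
\begin{equation}\label{count}
1\leq|\Sol(\A,a)|\leq\deg\A\quad(a\in\R^n),\qquad |\Sol(\A,a)|=\deg\A\quad(a\in\Sa_{\A}).
\end{equation}
\end{theorem}

\begin{proof}
The implication (a) $\Rightarrow$ (b) is immediate.

(b) $\Rightarrow$ (c) If $a\in\Sa_{\A}$, B\'ezout's inequality allows at most $d^{|I|}$ solutions with support $I$, so $|\Sol(\A,a)|\leq m^n$. As in \cite[Theorem 4.1]{Hieu}, density and lower semicontinuity extend this bound to every $a$.

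Let $\Phi(z)=-a$ and $a^k\to a$. Take $x^k\in\Sol(\A,a^k)$ with $x^k\to z^+$. Then $z^k=x^k-F(x^k)-a^k$ tends to $z$, and $\Phi(z^k)=-a^k$. Hence $\Phi$ is open. It has finite fibres and is the identity on the negative orthant. By Remark \ref{CV}, its Jacobian is nowhere negative in the open orthants. Thus $J_I\geq0$ on $\R_+^I$, by continuity.

(c) $\Rightarrow$ (a) Let $\Phi(z)=-a$, and let $B$ be an open ball about $z$ whose closure contains no other point of this fibre. The degree of $\Phi$ on $B$ is constant for values near $-a$. Since the fibres are finite, nondegenerate points of $\Phi$ are dense, so the image of every neighborhood of $z$ has nonempty interior. Hence $\Phi(B)$ contains points $-b$ arbitrarily close to $-a$ with $b\in\Sa_{\A}$. All preimages of such a point have index $1$. It follows that the index of $\Phi$ at $z$ is at least $1$.

If $(\A^k,a^k)\to(\A,a)$, the corresponding maps $\Phi^k+a^k$ converge to $\Phi+a$ uniformly on $\overline B$. They therefore vanish somewhere in $B$ for large $k$. As $B$ is arbitrarily small, $\Sol$ is lower semicontinuous at $(\A,a)$.

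The cone $\Sol(\A,0)$ is finite, so $\A$ is R$_0$, and $\Phi$ is proper by Remark \ref{R0}. Since all indices are positive, the degree of $\Phi$ is positive and \eqref{count} holds. Upper semicontinuity now follows from Remark \ref{R0}. \qed
\end{proof}

By \eqref{count}, $M(m,n)$ is the supremum of $\deg\A$ over the tensors with the CS-property. The next result gives cases where the converse of \cite[Theorem 5.2]{Hieu} is true. The case $m=2$ is well known.

\begin{corollary}\label{converse}
The GUS-property implies the CS-property. The two are equivalent if $m=2$, if $\A$ is copositive, or if $\A$ is symmetric.
\end{corollary}

\begin{proof}
The first assertion follows from \cite[Theorem 5.2]{Hieu} and Theorem \ref{char}. Assume that $\A$ has the CS-property, and fix $a\in\Sa_{\A}$ with $a>0$.

If $m=2$, the $J_I$ are nonnegative constants, and they are nonzero because $\Phi$ has finite fibres. So $\A$ is a P-matrix, and it has the GUS-property \cite{CPS}.

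If $\A$ is copositive, then $\Sol(\A,a)=\{0\}$. Hence $\deg\A=1$, and \eqref{count} gives the GUS-property.

Suppose that $\A$ is symmetric and not copositive. The function $f(x)=\langle x,F(x)\rangle/m$ has gradient $F$ and a negative minimum on $\{x\geq0:\langle a,x\rangle=1\}$. Let $x$ be a minimizer and $I$ its support. The first-order conditions say that $x\in\Sol(\A,\mu a)$ with $\mu=-mf(x)>0$. Thus $\mu^{-1/d}x\in\Sol(\A,a)$, and so $J_I(x)>0$. The symmetric matrix $Q=DF(x)_{II}$ is positive semidefinite on the hyperplane $a_I^\perp$, while $x_I^TQx_I=dmf(x)<0$. Hence $Q$ has exactly one negative eigenvalue, and $J_I(x)\leq0$. This contradiction reduces the symmetric case to the copositive one. \qed
\end{proof}

\subsection{An upper bound}

\begin{proposition}\label{upper}
One has $M(m,n)\leq\dfrac{m^n-1}{2(m-1)}<m^{n-1}$.
\end{proposition}

\begin{proof}
Let $\A$ have the CS-property. Choose $a$ with $\pm a\in\Sa_{\A}$, with no zero entry, and with entries of both signs. The problems $\TCP(\A,a)$ and $\TCP(\A,-a)$ have $2\deg\A$ solutions together, all of them nonzero.

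Fix $I\neq\emptyset$ and $j\in I$. A solution of either problem with support $I$ gives a projective solution of
$$a_jF_i(x)-a_iF_j(x)=0\quad(i\in I\setminus\{j\}),\qquad x_i=0\quad(i\notin I).$$
This projective solution is nondegenerate because $J_I(x)\neq0$. Different solutions give different projective points: if $t>0$ and both $F_I(x)$ and $F_I(tx)=t^dF_I(x)$ belong to $\{a_I,-a_I\}$, then $t=1$. By B\'ezout's inequality,
$$2\deg\A\leq\sum_{r=1}^n\binom nr d^{\,r-1}=\frac{m^n-1}{m-1}.$$
The strict inequality in the statement follows from $m\leq2(m-1)$. \qed
\end{proof}

\subsection{Tensors of dimension two}
Put $M(m,1)=1$, a value realized by $F(x)=x^d$.

\begin{remark}\label{mono}
The solution set of a direct sum of two problems is the product of their solution sets. By Theorem \ref{char}(b),
$$M(m,n_1+n_2)\geq M(m,n_1)\,M(m,n_2).$$
Next, let $L(x)=x_1+\dots+x_n$. The map $\psi(x)=L(x)^{1/d}x$ is a homeomorphism of $\R^n_+$ that preserves supports, and $LF=F\circ\psi$ on $\R^n_+$. So the solution sets of $LF$ are the preimages under $\psi$ of those of $F$. This gives $M(m+1,n)\geq M(m,n)$.
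\end{remark}

\begin{example}\label{plane}
Let $m\geq3$ be odd, so that $d$ is even. Define $F:\R^2\to\R^2$ by
$$F_1+\mathrm iF_2=\zeta^d,\qquad \zeta=\exp\Big(\frac{\mathrm i\pi}{3d}\Big)x_1-\exp\Big(\frac{\mathrm i\pi}{6d}\Big)x_2 .$$
Then $F_1(x_1,0)=x_1^d/2$, $F_2(0,x_2)=x_2^d/2$, and
$$J_{\{1,2\}}=d^2|\zeta|^{2d-2}\sin\frac{\pi}{6d}\geq0 .$$
Each support carries finitely many solutions, so the tensor has the CS-property by Theorem \ref{char}. On the open quadrant, $d\arg\zeta$ runs through $(\pi/3,\,d\pi+\pi/6)$. This interval contains $d/2$ numbers congruent to $5\pi/4$ modulo $2\pi$. Thus, for $a=(1,1)$, there are $d/2$ positive solutions besides the zero solution.
\end{example}

\begin{corollary}\label{two}
One has $M(m,2)=\lceil m/2\rceil$ and $M(m,n)\geq\lceil m/2\rceil^{\lfloor n/2\rfloor}$.
\end{corollary}

\begin{proof}
Proposition \ref{upper} gives $M(m,2)\leq(m+1)/2$. The lower bounds follow from Example \ref{plane} and Remark \ref{mono}. \qed
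\end{proof}

\section{Open polynomial maps of large degree}
Direct sums of planar examples yield only about half of the exponent in \eqref{intro}. In this section we replace the direct sum by a join, which multiplies the Brouwer degree by an extra factor $2N+1$ and adds only $4N$ to the algebraic degree. No complementarity conditions are involved, and $n=1$ is allowed.

\subsection{Admissible maps}
For $u\in\R^n$, write $|u|=(|u_1|,\dots,|u_n|)$ and $u_*=(u_2,\dots,u_n)$. When $n=1$, conditions on $u_*$ are automatically satisfied.

\begin{definition}\label{adm}
Let $Z:\R^n\to\R^n$ be a homogeneous polynomial map of degree $e\geq1$. A closed cone $C\subset\R^n$ is a \emph{chamber} of $Z$ if the following hold, where $x,\tilde x$ are arbitrary unit vectors in $C$:
\begin{description}
\item[\rm (C1)] there is no $\theta\in[0,1)$ with $|Z(x)|\leq\theta|Z(\tilde x)|$;
\item[\rm (C2)] if $|Z_*(x)|\leq|Z_*(\tilde x)|$, then $|Z_1(x)|\geq|Z_1(\tilde x)|$;
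\item[\rm (C3)] if $|Z(x)|=|Z(\tilde x)|$, then $x=\tilde x$;
\item[\rm (C4)] the image of $C$ under $|Z|$ contains every vector $u>0$.
\end{description}
The map $Z$ is \emph{admissible with multiplicity $k$} if $\det DZ\geq0$ on $\R^n$ and $\R^n$ is covered by a family of $2^nk$ chambers such that each $x$ with $|Z(x)|>0$ lies in only one of them.
\end{definition}

The identity of $\R$, with the two half-lines as chambers, is admissible with multiplicity $1$.

\begin{lemma}\label{basic}
Let $Z$ be admissible, of degree $e$ and with multiplicity $k$.
\begin{description}
\item[\rm (a)] The fibres of $Z$ are finite, and every regular value has exactly $k$ preimages.
\item[\rm (b)] For each chamber $C$, the formula $\nu_C(|Z(x)|)=\|x\|^e$, $x\in C$, defines a continuous nondecreasing function on $\{u>0\}$, positively homogeneous of degree one. The ratio $\nu_C(u)/\|u\|$ lies between two positive constants.
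\item[\rm (c)] For every integer $j\geq0$, the map $\|x\|^{2j}Z(x)$ is admissible with multiplicity $k$.
\end{description}
\end{lemma}

\begin{proof}
Taking $x=\tilde x$ in (C1) shows that $Z$ vanishes only at $0$, so $Z$ is proper. By (C1) and homogeneity, for all $x,\tilde x\in C$,
\begin{equation}\label{monotone}
|Z(x)|\leq|Z(\tilde x)|\quad\Longrightarrow\quad\|x\|\leq\|\tilde x\| .
\end{equation}
Together with (C3), this shows that $|Z|$ is injective on $C$. Hence the fibres are finite, and each $u>0$ has exactly $2^nk$ preimages under $|Z|$. Since $\det DZ\geq0$, the number of preimages of a regular value is the Brouwer degree of $Z$. Choosing $u>0$ such that all $2^n$ vectors $(\pm u_1,\dots,\pm u_n)$ are regular values, we obtain (a).

The function $\nu_C$ is well defined by (C4) and injectivity. It is homogeneous, and it is nondecreasing by \eqref{monotone}. These two properties imply continuity on $\{u>0\}$. The bounds in (b) hold because $Z$ does not vanish on the unit sphere.

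For (c), keep the same chambers. Conditions (C1)--(C3) involve only unit vectors, (C4) follows by scaling, and the sign of the Jacobian is given by Remark \ref{Euler}. \qed
\end{proof}

\subsection{Four functions of one variable}
The functions $\hat c$ and $\hat s$ below play the roles of a cosine and a sine. The functions $\hat g$ and $\hat h$ oscillate together with $|\hat c|$ and $|\hat s|$, but they have no zeros in $(0,1)$.

\begin{lemma}\label{Jacobi}
Let $\lambda>0$ and let $N\geq0$ be an integer. There are real polynomials $c,g,s,h$ of degree at most $2N$ such that the functions
$$\hat c=\tau^\lambda c,\quad\hat g=\tau^\lambda g,\quad\hat s=(1-\tau)^\lambda s,\quad\hat h=(1-\tau)^\lambda h\qquad(0\leq\tau\leq1)$$
have the following properties.
\begin{description}
\item[\rm (a)] There are points $0=\tau_0<\tau_1<\dots<\tau_{2N+1}=1$ such that the zeros of $\hat c$ are the $\tau_j$ with $j$ even, and the zeros of $\hat s$ are the $\tau_j$ with $j$ odd.
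\item[\rm (b)] One has $\hat g>0$ on $(0,1]$ and $\hat h>0$ on $[0,1)$.
\item[\rm (c)] On each interval $(\tau_j,\tau_{j+1})$, the functions $\hat c'/\hat c$, $\hat g'/\hat g$, $-\hat s'/\hat s$ and $-\hat h'/\hat h$ are nonzero and have the sign of $cs$.
\end{description}
\end{lemma}

\begin{proof}
We use the following facts on Jacobi polynomials with $\alpha,\beta>-1$ \cite[(4.1.3), (4.21.2), Theorem 3.3.1]{Szego}. The polynomial $P_N^{(\alpha,\beta)}$ has $N$ simple zeros in $(-1,1)$, it satisfies $P_N^{(\alpha,\beta)}(-t)=(-1)^NP_N^{(\beta,\alpha)}(t)$, and
$$P_N^{(\alpha,\beta)}(1-2\tau)=\binom{N+\alpha}{N}\,{}_2F_1(-N,N+\alpha+\beta+1;\alpha+1;\tau).$$
Put
$$c(\tau)=P_N^{(\lambda,\lambda-1)}(1-2\tau),\qquad s(\tau)=P_N^{(\lambda-1,\lambda)}(1-2\tau)=(-1)^Nc(1-\tau).$$
Comparing coefficients gives $\tau c'+\lambda c=(N+\lambda)s$. This identity and the symmetry $\tau\mapsto1-\tau$ yield
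\begin{equation}\label{ode}
\hat c'=(N+\lambda)\tau^{\lambda-1}s,\qquad\hat s'=-(N+\lambda)(1-\tau)^{\lambda-1}c .
\end{equation}
The function $\hat c$ vanishes at $0$ and at the $N$ zeros of $c$. By Rolle's theorem, $s$ vanishes between any two consecutive ones. This accounts for all zeros of $s$ and proves (a).

Define polynomials of degree $2N$ by
$$g(\tau)=\int_0^1t^{\lambda-1}c(t\tau)s(t\tau)\,dt,\qquad h(\tau)=g(1-\tau).$$
Since $cs$ is invariant under $\tau\mapsto1-\tau$, we have
\begin{equation}\label{ode2}
\hat g'=\tau^{\lambda-1}cs,\qquad\hat h'=-(1-\tau)^{\lambda-1}cs .
\end{equation}
Moreover, $2(N+\lambda)\tau^{\lambda-1}cs=(\tau^\lambda c^2)'+\lambda\tau^{\lambda-1}c^2$. Therefore
$$2(N+\lambda)\hat g(\tau)=\tau^\lambda c(\tau)^2+\lambda\int_0^\tau t^{\lambda-1}c(t)^2\,dt>0\qquad(\tau>0).$$
As $\hat h(\tau)=\hat g(1-\tau)$, this proves (b). Part (c) follows from \eqref{ode}, \eqref{ode2} and (b). \qed
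\end{proof}

\subsection{The join of two admissible maps}

\begin{proposition}\label{join}
Let $X:\R^p\to\R^p$ and $Y:\R^q\to\R^q$ be admissible maps of the same degree $e$, with multiplicities $k$ and $l$. For every integer $N\geq0$, there is an admissible map $W:\R^{p+q}\to\R^{p+q}$ of degree $e+4N$ with multiplicity $(2N+1)kl$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{Jacobi} with $\lambda=e/2$. For $(x,y)\neq0$, put $\rho=\|x\|^2+\|y\|^2$ and $\tau=\|x\|^2/\rho$, and define
\begin{equation}\label{W}
W(x,y)=\rho^{2N}\big(c(\tau)X_1(x),\ g(\tau)X_*(x),\ s(\tau)Y_1(y),\ h(\tau)Y_*(y)\big).
\end{equation}
This is a homogeneous polynomial map of degree $e+4N$. Write a unit vector as $w=(\sqrt\tau\,\xi,\sqrt{1-\tau}\,\eta)$ with $\|\xi\|=\|\eta\|=1$. Then $W(w)=(W^X(w),W^Y(w))$, where
$$W^X(w)=\big(\hat c(\tau)X_1(\xi),\,\hat g(\tau)X_*(\xi)\big),\qquad W^Y(w)=\big(\hat s(\tau)Y_1(\eta),\,\hat h(\tau)Y_*(\eta)\big).$$

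\emph{Step 1. The covering.} Let $C$ and $C'$ belong to the families of chambers of $X$ and $Y$, and let $T=[\tau_j,\tau_{j+1}]$. Consider the closed cone
$$K=\{0\}\cup\{(x,y)\neq0:\ x\in C,\ y\in C',\ \tau\in T\}.$$
There are $2^{p+q}(2N+1)kl$ such cones, and they cover $\R^{p+q}$. If $|W(x,y)|>0$, then $|X(x)|>0$, $|Y(y)|>0$, and $\tau$ is none of the points $\tau_j$. So $(x,y)$ lies in only one of the cones.

\emph{Step 2. Conditions {\rm(C1)--(C3)}.} Let $w,\tilde w\in K$ be unit vectors with data $(\tau,\xi,\eta)$ and $(\tilde\tau,\tilde\xi,\tilde\eta)$. If $\tau=0$, we take for $\xi$ any unit vector in $C$, and we treat the other undetermined cases in the same way.

By Lemma \ref{Jacobi}(c), the functions $|\hat c|$ and $\hat g$ are strictly monotone on $T$ in one direction, and $|\hat s|$ and $\hat h$ are strictly monotone in the other. We claim that
\begin{equation}\label{compare}
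\begin{aligned}
|W^X(w)|\leq|W^X(\tilde w)|\ &\Longrightarrow\ |\hat c(\tau)|\leq|\hat c(\tilde\tau)|,\\
|W^Y(w)|\leq|W^Y(\tilde w)|\ &\Longrightarrow\ |\hat s(\tau)|\leq|\hat s(\tilde\tau)|.
\end{aligned}
\end{equation}
Indeed, if $|\hat c(\tau)|>|\hat c(\tilde\tau)|$, then also $\hat g(\tau)>\hat g(\tilde\tau)$. The first hypothesis would give $|X(\xi)|\leq\theta|X(\tilde\xi)|$ with
$$\theta=\max\big\{|\hat c(\tilde\tau)/\hat c(\tau)|,\ \hat g(\tilde\tau)/\hat g(\tau)\big\}<1,$$
against (C1) for $X$. The second implication is proved in the same way. In particular, $|W(w)|\leq|W(\tilde w)|$ forces $\tau=\tilde\tau$.

Suppose that $|W(w)|\leq\theta|W(\tilde w)|$ with $\theta<1$, so that $\tau=\tilde\tau$. If $\hat c(\tau)\neq0$, then $\hat g(\tau)>0$, and (C1) fails for $X$. Otherwise $\hat s(\tau)\neq0$ and $\hat h(\tau)>0$, and (C1) fails for $Y$. This proves (C1) for $W$.

Suppose that $|W_*(w)|\leq|W_*(\tilde w)|$. Since $W^Y$ is part of $W_*$, \eqref{compare} gives $|\hat s(\tau)|\leq|\hat s(\tilde\tau)|$. Hence
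$$|\hat c(\tau)|\geq|\hat c(\tilde\tau)|,\qquad\hat g(\tau)\geq\hat g(\tilde\tau).$$
If $\tilde\tau=0$, then $W_1(\tilde w)=0$. If $\tilde\tau>0$, then $\hat g(\tilde\tau)>0$, and the hypothesis yields $|X_*(\xi)|\leq|X_*(\tilde\xi)|$. So $|X_1(\xi)|\geq|X_1(\tilde\xi)|$ by (C2) for $X$. In both cases $|W_1(w)|\geq|W_1(\tilde w)|$, which is (C2) for $W$.

Suppose that $|W(w)|=|W(\tilde w)|$, so that $\tau=\tilde\tau$. If $\tau>0$, then $|X_*(\xi)|=|X_*(\tilde\xi)|$. Applying (C2) in both directions and then (C3), we get $\xi=\tilde\xi$. Similarly, $\eta=\tilde\eta$ if $\tau<1$. Thus $w=\tilde w$, which is (C3) for $W$.

\emph{Step 3. Condition {\rm(C4)}.} Let $u\in\R^p$ and $v\in\R^q$ be positive. On the interior of $T$, consider the continuous functions
$$\nu_C\Big(\frac{u_1}{|\hat c(\tau)|},\frac{u_*}{\hat g(\tau)}\Big)\qquad\text{and}\qquad\nu_{C'}\Big(\frac{v_1}{|\hat s(\tau)|},\frac{v_*}{\hat h(\tau)}\Big).$$
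At one endpoint of $T$ we have $\hat c=0$, $\hat s\neq0$ and $\hat h>0$. There, by Lemma \ref{basic}(b), the first function tends to infinity and the second stays bounded. At the other endpoint their roles are exchanged. So they take a common value $r>0$ at some $\tau$. By the definition of $\nu_C$ and $\nu_{C'}$, there are unit vectors $\xi\in C$ and $\eta\in C'$ such that $w=(\sqrt\tau\,\xi,\sqrt{1-\tau}\,\eta)$ satisfies $r|W(w)|=(u,v)$. Rescaling $w$ gives (C4).

\emph{Step 4. The Jacobian.} It suffices to consider the dense set where $|W(x,y)|>0$, $\det DX(x)>0$ and $\det DY(y)>0$. At such a point, $x$ lies in only one of finitely many closed chambers, so it is interior to that chamber $C$. Near $x$, the functions $\log|X_i|$ are coordinates and $\|x\|^e=\nu_C(|X(x)|)$. The same applies to $y$. Lemma \ref{basic}(b) therefore gives
$$\mathrm d\log\|x\|^e=\sum_{i=1}^p\alpha_i\frac{\mathrm dX_i}{X_i},\qquad \mathrm d\log\|y\|^e=\sum_{i=1}^q\beta_i\frac{\mathrm dY_i}{Y_i},$$
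where $\alpha_i,\beta_i\geq0$ and $\sum\alpha_i=\sum\beta_i=1$.

Write $W=\rho^{2N}\Lambda(\tau)G$, with $G=(X,Y)$ and $\Lambda=\diag(c,g\,\Id_{p-1},s,h\,\Id_{q-1})$. By Remark \ref{Euler}, the factor $\rho^{2N}$ does not affect the sign of the Jacobian. The formula for a rank-one update gives
\begin{equation}\label{rankone}
\det D(\Lambda G)=\det\Lambda\cdot\det DG\cdot\big(1+\mathrm d\tau(\omega)\big),
\end{equation}
where the tangent vector $\omega$ is defined by $\mathrm dG_i(\omega)/G_i=\Lambda_{ii}'/\Lambda_{ii}$ for all $i$. Since
$$\mathrm d\tau=\frac{\tau(1-\tau)}{\lambda}\big(\mathrm d\log\|x\|^e-\mathrm d\log\|y\|^e\big),\qquad 1=\frac{\tau(1-\tau)}{\lambda}\Big(\frac\lambda\tau+\frac\lambda{1-\tau}\Big),$$
we obtain
$$1+\mathrm d\tau(\omega)=\frac{\tau(1-\tau)}{\lambda}\Big(\alpha_1\frac{\hat c'}{\hat c}+(1-\alpha_1)\frac{\hat g'}{\hat g}-\beta_1\frac{\hat s'}{\hat s}-(1-\beta_1)\frac{\hat h'}{\hat h}\Big).$$
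This number has the sign of $cs$, by Lemma \ref{Jacobi}(c). So does $\det\Lambda=cs\,g^{p-1}h^{q-1}$. Hence \eqref{rankone} is positive, and $W$ is admissible. \qed
\end{proof}

\subsection{Joins along a binary tree}
The algebraic degrees add along each branch of a tree of joins, whereas the factors $2N+1$ multiply over all its vertices. Most vertices of a balanced tree are close to the leaves, so we give those vertices the largest values of $N$.

\begin{theorem}\label{open}
For every integer $n\geq1$ and every real $E\geq1$, there is a homogeneous polynomial map $Z:\R^n\to\R^n$ of degree at most $4E-3$, with finite fibres and $\det DZ\geq0$, such that every regular value has at least $(E/4)^{n-1}$ preimages.
\end{theorem}

\begin{proof}
Start with $n$ copies of the identity of $\R$. In round $r=1,2,\dots$, group the current maps in pairs and join each pair by Proposition \ref{join}, with $N_r=\lfloor E/2^r\rfloor$. If one map is left over, multiply it by $\|x\|^{4N_r}$, using Lemma \ref{basic}(c). After round $r$ there are $\lceil n/2^r\rceil$ admissible maps, all of degree $1+4(N_1+\dots+N_r)$. Stop when a single map $Z$ remains.

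The sum of the $N_r$ is an integer smaller than $\lfloor E\rfloor$, because $N_r\leq\lfloor E\rfloor/2^r$ and there are finitely many rounds. So $Z$ has degree at most $4E-3$.

There are $n-1$ joins in all. For $r\geq0$, the number of joins made after round $r$ is $\lceil n/2^r\rceil-1\leq(n-1)/2^r$. Summing over $r$, we see that the round numbers of all joins add up to at most $2(n-1)$. A join in round $r$ contributes the factor $2N_r+1\geq E/2^r$. Hence the multiplicity of $Z$ is at least $E^{n-1}2^{-2(n-1)}$, and Lemma \ref{basic}(a) applies. \qed
\end{proof}

\begin{remark}
The map $Z$ is open, because the argument in Theorem \ref{char} shows that all its indices are positive. Taking $E=(e+3)/4$ gives the bound $(e/16)^{n-1}$ announced in the introduction.
\end{remark}

\section{The number of solutions}
The maps of Theorem \ref{open} need not satisfy the sign conditions of Theorem \ref{char} on the proper faces of $\R^n_+$. We remove this obstacle with a quadratic map, a homogeneous form of inverse stereographic projection. It spreads the orthant over almost all of $\R^n$ and sends the boundary close to a single ray, along which $Z$ is nondegenerate.

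\begin{proposition}\label{transfer}
Let $n\geq2$, and let $Z:\R^n\to\R^n$ be a homogeneous polynomial map of degree $e\geq1$ with finite fibres and $\det DZ\geq0$. If every regular value of $Z$ has at least $k$ preimages, then $M(2e+1,n)\geq k$.
\end{proposition}

\begin{proof}
Let $\one=(1,\dots,1)$. There is a nonzero point at which $\det DZ>0$. Composing $Z$ on both sides with linear maps of positive determinant, we may assume that $DZ(-\one)=\Id$. Euler's identity then gives $Z(-\one)=-\one/e$.

Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $L(x)=x_1+\dots+x_n$. For $y\in\one^\perp$, $t\in\R$ and $\varepsilon>0$, put
$$H(y,t)=ty+(t^2-\|y\|^2)\one,\qquad V_\varepsilon=\varepsilon^{-1}\Pi+\varepsilon(\Id-\Pi).$$
We consider the tensor of order $2e+1$ given by
\begin{equation}\label{Feps}
F_\varepsilon(x)=V_\varepsilon\,Z\big(H(\Pi x,\varepsilon L(x))\big),
\end{equation}
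and we verify Theorem \ref{char}(c) for small $\varepsilon$.

\emph{The full support.} The equation $H(y,t)=v+\sigma\one$, with $v\in\one^\perp$ and $t>0$, is equivalent to
$$y=v/t,\qquad t^2-\|v\|^2/t^2=\sigma .$$
So $H$ maps $\{t>0\}$ bijectively onto the complement of the closed ray spanned by $-\one$. In the coordinates $(y,t)$ and $(v,\sigma)$, its Jacobian is $2t^{n-2}(t^2+\|y\|^2)>0$. We have $L>0$ on $\R^n_+\setminus\{0\}$ and $\det V_\varepsilon>0$. Hence $F_\varepsilon$ has finite fibres on $\R^n_+$, and $J_{[n]}\geq0$ there.

\emph{The proper supports.} With $y=\Pi x$, we have
$$H(y,\varepsilon L)=-\|y\|^2\one+\varepsilon Ly+\varepsilon^2L^2\one .$$
Expanding $Z$ about $-\|y\|^2\one$ gives
$$Z\big(H(y,\varepsilon L)\big)=-e^{-1}\|y\|^{2e}\one+\varepsilon L\|y\|^{2e-2}y+\varepsilon^2R(\varepsilon,x),$$
where $R$ is a polynomial map. Thus, as $\varepsilon\to0$, the coefficients of $F_\varepsilon$ converge to those of
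$$F_0(x)=\varphi(x)\,\Pi x,\qquad\varphi(x)=L(x)\|\Pi x\|^{2e-2}.$$
Let $\emptyset\neq I\subsetneq[n]$. A nonzero vector in $\R^I_+$ is not a multiple of $\one$, so $\varphi>0$ on $\R^I_+\setminus\{0\}$. The principal submatrix $\Pi_{II}$ has determinant $1-|I|/n$. By Remark \ref{Euler}, the minor $J_I$ of $F_0$ on this set equals
$$2e\,\varphi^{|I|}\,(1-|I|/n)>0 .$$
By compactness and homogeneity, the minor $J_I$ of $F_\varepsilon$ is also positive on $\R^I_+\setminus\{0\}$ for small $\varepsilon$. For every $a$, the solutions with support $I$ then form a discrete semi-algebraic set, which is finite. So the tensor \eqref{Feps} has the CS-property for small $\varepsilon$.

\emph{The solutions.} Choose a regular value $u$ of $Z$ that is not a multiple of $\one$. Its preimages avoid the closed ray spanned by $-\one$. Therefore $k$ of them can be written as $H(y^j,t_j)$, with $t_j>0$ and $j=1,\dots,k$. For small $\varepsilon$, the distinct vectors
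$$x^j=y^j+\frac{t_j}{n\varepsilon}\one$$
are positive, and they satisfy $F_\varepsilon(x^j)=V_\varepsilon u$. They solve the problem with $a=-V_\varepsilon u$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For all $m,n\geq2$,
$$\max\left\{\Big(\frac{m+5}{32}\Big)^{n-1},\ \Big\lceil\frac m2\Big\rceil^{\lfloor n/2\rfloor}\right\}\leq M(m,n)\leq\frac{m^n-1}{2(m-1)} .$$
Moreover, there is an R$_0$--tensor $\A$ of order $m$ and dimension $n$ such that:
\begin{description}
\item[\rm (a)] $\Sol$ is nonempty-valued, upper semicontinuous and lower semicontinuous at $(\A,a)$ for every $a\in\R^n$;
\item[\rm (b)] $|\Sol(\A,a)|=M(m,n)$ for every $a$ in an open dense semi-algebraic subset of $\R^n$.
\end{description}
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}, and the second lower bound is Corollary \ref{two}. The first lower bound is trivial for $m=2$. For $m\geq3$, apply Theorem \ref{open} with $E=(m+5)/8$. The degree $e$ of the resulting map satisfies $2e+1\leq8E-5=m$. By Remark \ref{mono} and Proposition \ref{transfer},
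$$M(m,n)\geq M(2e+1,n)\geq(E/4)^{n-1}=\Big(\frac{m+5}{32}\Big)^{n-1}.$$
Finally, $M(m,n)$ is the supremum of a bounded set of integers $\deg\A$, so it is attained. Assertions (a) and (b) follow from Theorem \ref{char}. \qed
\end{proof}

\begin{corollary}
Let $m,n\geq2$. Every tensor of order $m$ and dimension $n$ with the CS-property has the GUS-property if and only if $m=2$.
\end{corollary}

\begin{proof}
Use Corollary \ref{converse} for $m=2$. For $m\geq3$, Theorem \ref{main} gives $M(m,n)\geq2$. \qed
\end{proof}

\begin{remark}
Requiring H\"older continuity does not reduce the number of solutions. If $\A$ has the CS-property, the Hausdorff distance between $\Sol(\A,a)$ and $\Sol(\A,b)$ is a continuous semi-algebraic function of $(a,b)$ that vanishes when $a=b$. By the \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, on each closed ball it is at most $\gamma\|a-b\|^{\kappa}$ for some $\gamma,\kappa>0$. So the tensors of Theorem \ref{main} satisfy a two-sided version of the estimate in \cite[Proposition 6.1]{Hieu}.
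\end{remark}

\section{Conclusions}
Continuity of the solution map at every vector forces uniqueness for matrices, symmetric tensors and copositive tensors. For general tensors it allows at least $(m/32)^{n-1}$ solutions and fewer than $m^{n-1}$. The exact maximum is known here only for $m=2$ and for $n=2$. By Remark \ref{mono} and Fekete's lemma, $M(m,n)^{1/n}$ has a limit as $n\to\infty$, and this limit lies between $m/32$ and $m$. We have not optimized the constant $32$, and we do not know whether the limit is asymptotic to $m$ as $m\to\infty$.

\end{document}
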